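# Does a Good Hessian Subsample Approximate the Whole Objective? A Nonlinear Matrix Chernoff Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampled Newton methods rest on the matrix Chernoff bound, which controls the Hessian at a single point. We prove that, up to logarithmic factors, sampling probabilities that work for the Hessian at each point separately also preserve the entire nonlinear part of the objective. For arbitrary smooth convex losses of linear predictors, $\tilde O(\Lambda/\varepsilon^2)$ uniform samples approximate the Bregman divergence from any fixed point to relative error $\varepsilon$, simultaneously for all targets. Here $\Lambda$ is the largest value, over the domain, of the ridge coherence times the effective dimension. The bound does not involve the ambient dimension and is optimal up to logarithms. It holds even when approximating all Hessians at once requires $\Omega(n)$ samples. As a consequence, a subsampled Newton-type method converges from any starting point using subpolynomially many full gradients, and logarithmically many if the Bregman divergence is nearly symmetric. The same argument shows that $\ell_p$ sensitivity sampling for $p>2$ has sample complexity $\tilde\Theta(\mathfrak S/\varepsilon^p)$ when the total sensitivity $\mathfrak S$ is large.

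## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^{d\times k}$ be data, let $l_1,\dots,l_n:\mathbb R^k\to\mathbb R$ be convex and twice continuously differentiable, and put $f_j(w)=l_j(X_j^Tw)$. We consider

$$\min_{w\in\mathbb R^d}\;G(w):=F(w)+r(w),\qquad F(w):=\frac1n\sum_{j=1}^nf_j(w)+\frac\gamma2\|w\|_2^2, \tag{1}$$

where $\gamma>0$ and $r$ is proper, closed and convex. The main case is $k=1$, which includes least squares, logistic regression and the elastic net. Softmax regression with $k$ classes is an example with $k>1$.

Variance-reduced first-order methods solve (1) with logarithmically many full gradients. Between two such gradients they need a number of samples proportional to the condition number [Johnson and Zhang, 2013].

Sub-Sampled Newton (SSN) methods use the sample to estimate the Hessian instead [Roosta-Khorasani and Mahoney, 2019; Xu et al., 2016]. Li, Wang and Zhang [2019] showed that $\tilde O(\mu^\gamma d^\gamma_{\rm eff})$ uniform samples give a constant-factor estimate, where $\mu^\gamma$ is the ridge coherence and $d^\gamma_{\rm eff}$ the effective dimension. They derived rates for SSN, for its proximal version, and for the distributed method GIANT [Wang et al., 2018]. This explains why samples much smaller than $d$ can work.

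Their rates are global only for quadratic losses. For other losses they apply in a neighborhood of the optimum where the Hessian is almost constant, and they note the lack of a strong global guarantee. Matrix concentration does not fill this gap. It says nothing about whether the sample stays representative when the iterate moves far and the curvature passes to other data points.

### 1.1 Our contributions

We ask:

> *If a sample is large enough for the Hessian at each point, is it large enough for the objective itself?*

The natural approach is to prove Hessian concentration uniformly over $w$ and integrate. This fails in high dimension: uniform Hessian concentration can require $\Omega(n)$ samples even when $\mu^\gamma d^\gamma_{\rm eff}\le12$ everywhere. We show that the answer is nevertheless yes.

- Section 3 proves a matrix Chernoff bound for sums of convex functions. Its hypothesis is necessary on every instance, and its sample size is optimal in the leverage, the accuracy and $k$, up to logarithms.
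- Section 4 derives global convergence for (1), including non-smooth $r$ and distributed data, at nearly the sample size of the local theory.
- Section 5 determines the sample complexity of $\ell_p$ sensitivity sampling for $p>2$. At constant accuracy it reduces the bound $\tilde O(\mathfrak S^{2-2/p})$ of Woodruff and Yasuda [2023] to $\tilde O(\mathfrak S)$.

Section 6 treats inexact subproblems, and the appendices contain all proofs.

Our setting differs from that of Li et al. in two ways. The leverage bound must hold over the domain, rather than only at the iterates. Also, each step minimizes the sampled losses themselves, rather than their quadratic approximation.

## 2 Notation and Preliminary

**Basic notation.** The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides logarithmic factors. Let $\mathcal W$ be a closed convex set with nonempty interior that contains the domain of $r$. It may be all of $\mathbb R^d$. Write $H(w)=\nabla^2F(w)$. We assume $H(w)\preceq\beta I$ on $\mathcal W$ and put $\kappa=\beta/\gamma$. The minimizer of $G$ is $w^\star$, and $G^\star=G(w^\star)$.

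**Bregman divergence.** For a differentiable convex function $\phi$, let

$$D_\phi(w,v)=\phi(w)-\phi(v)-\langle\nabla\phi(v),w-v\rangle .$$

Thus $D_F(\cdot,v)$ is the part of $F$ not captured by its value and gradient at $v$. If $\phi$ is twice continuously differentiable and $e=w-v$, then

$$D_\phi(w,v)=\int_0^1(1-t)\,e^T\nabla^2\phi(v+te)\,e\,dt. \tag{2}$$

**Ridge leverage scores.** Define

$$\tau_j(w)=\frac1n\big\|H(w)^{-1/2}\,\nabla^2f_j(w)\,H(w)^{-1/2}\big\|_2,\qquad \tau_j=\sup_{w\in\mathcal W}\tau_j(w)\le1 .$$

For $k=1$, $\tau_j(w)$ is the usual $\gamma$-ridge leverage score of the $j$-th row of the Hessian factor at $w$. A term with $\tau_j=0$ is affine on $\mathcal W$ and contributes to no divergence, so we assume $\tau_j>0$.

**Effective dimension and coherence.** For $k=1$, the effective dimension at $w$ is $d^\gamma_{\rm eff}(w)=\sum_j\tau_j(w)$. The ridge coherence is defined by $\mu^\gamma(w)\,d^\gamma_{\rm eff}(w)=n\max_j\tau_j(w)$. For every $k$ we put

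$$\Lambda=\max\{1,\;n\max_j\tau_j\}.$$

The quantity $n\max_j\tau_j$ is at most $\sup_{j,w}\|\nabla^2f_j(w)\|_2/\gamma$, the condition number that governs variance reduction. It can be arbitrarily smaller.

## 3 Sub-Sampling the Objective

### 3.1 Algorithm description

Keep each index $j$ independently with probability $\pi_j>0$. Set $\xi_j=1/\pi_j$ if $j$ is kept and $\xi_j=0$ otherwise, and form

$$\tilde F(w)=\frac1n\sum_{j=1}^n\xi_jf_j(w)+\frac\gamma2\|w\|_2^2 .$$

We say that the sample has *oversampling* $q$ if $\pi_j\ge\min\{1,q\tau_j\}$ for all $j$. Uniform sampling achieves this with expected size $s\le q\Lambda$. Sampling in proportion to $\tau_j$ achieves it with $s\le q\sum_j\tau_j$.

### 3.2 Our approximation bounds

**Theorem 1 (Nonlinear Matrix Chernoff Bound).** *Fix $v\in\mathcal W$, $\Delta>0$, $\rho\ge1$, $\varepsilon\in(0,\frac13]$ and $\delta\in(0,1)$. Let $\Gamma=\log(n\kappa/\varepsilon)$. If the oversampling satisfies*

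$$q\ge\frac{C\,\Gamma^2}{\varepsilon^2}\Big(k\Gamma^2+\log\frac{\log_2(4\rho)}{\delta}\Big),$$

*then with probability at least $1-\delta$,*

$$\big|D_{\tilde F}(w,v)-D_F(w,v)\big|\le\varepsilon\max\{D_F(w,v),\Delta\} \tag{3}$$

*for all $w\in\mathcal W$ with $D_F(w,v)\le\rho\Delta$.*

*Proof.* See Appendix B.2. ∎

**Remark 1.** The range $\rho$ enters only through a double logarithm, so even $\rho=2^n$ leaves the order of $q$ unchanged. For quadratic losses, (3) says that $(1-\varepsilon)H\preceq\nabla^2\tilde F\preceq(1+\varepsilon)H$. The theorem needs no Lipschitz Hessian and no self-concordance.

**Theorem 2 (Limits of Subsampling).**

*(a) On every instance, if $\pi_j<\tau_j/2$, then there are $v,w\in\mathcal W$ such that $D_{\tilde F}(w,v)>2D_F(w,v)$ whenever $j$ is kept.*

*(b) Let $k\ge C$, let $\Lambda_0\ge2$ be an integer, and let $\varepsilon\le\frac13$. There is an instance with $\Lambda\le\Lambda_0$, $\kappa=O(1)$ and $n=O(k\Lambda_0/\varepsilon^2)$ on which uniform sampling with $s\le ck\Lambda_0/\varepsilon^2$ violates (3) with probability at least $\frac12$.*

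*(c) For every even $n$ there is an instance with $k=1$, $\Lambda\le12$ and $\kappa\le n+2$ with the following property. Under uniform sampling with $s\ge1$, with probability at least $\frac12$, some $w$ and some unit vector $e$ satisfy*

$$e^T\nabla^2\tilde F(w)\,e\le\frac{4s}{n}\,e^TH(w)\,e .$$

*Proof.* See Appendix B.3. ∎

**Remark 2.** By part (a), a scheme that satisfies (3) for each $v$ and $\Delta$, with failure probability below $\min_j\pi_j$, must have $\pi_j\ge\tau_j/2$ for all $j$. For $k=1$ and constant $\varepsilon$, Theorem 1 therefore characterizes the valid sampling probabilities up to logarithms. On the instance of part (c), polylogarithmically many samples preserve the objective, while $\Omega(n)$ are needed to preserve all its Hessians.

### 3.3 Comparison with prior work

For quadratic losses, Theorem 1 is ridge leverage score sampling [Tropp, 2015; Cohen et al., 2017]. In that case it is known with fewer logarithms and without the factor $k$.

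For nonlinear losses, the general tool is sensitivity sampling [Langberg and Schulman, 2010; Feldman and Langberg, 2011]. It multiplies the total sensitivity by a VC-type dimension, typically $d$. Jambulapati et al. [2024] construct sparsifiers of size $\tilde O(d/\varepsilon^2)$ with no leverage hypothesis, under growth conditions that make the losses at most quadratic. Neither result gives $s<d$.

Dimension-free bounds are known in terms of global smoothness or Lipschitz constants [Srebro et al., 2010; Alishahi and Phillips, 2024]. They are polynomial in $1/\gamma$. Given the leverage scores, Theorem 1 is logarithmic in $1/\gamma$ and independent of $d$.

Our proof borrows three ideas. Srebro et al. and Jambulapati et al. compare square roots of losses. Zhang [2002] obtains $\ell_\infty$ covers from mistake bounds. Haviv and Regev [2016] chain while treating each coordinate at its own scale. The new ingredient is Lemma 9, which turns a pointwise leverage bound into one bounded convex potential that controls the square root of every loss.

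## 4 A Globally Convergent Newton-Type Method

### 4.1 Algorithm description

Given a point $v$ in the domain of $r$ and an accuracy $\varepsilon$, a *sampled step* computes the full gradient $\nabla F(v)$ and draws a fresh sample. It returns the minimizer of

$$Q(w)=F(v)+\langle\nabla F(v),w-v\rangle+\frac{1}{1-\varepsilon}D_{\tilde F}(w,v)+r(w). \tag{4}$$

This is a problem of the form (1) on the sampled data, plus a linear term. For quadratic losses it is the subsampled proximal Newton step with step size $1-\varepsilon$. Nonlinear local models of this kind appear in DANE [Shamir et al., 2014]. We use the oversampling

$$q(\varepsilon,\delta)=C\varepsilon^{-2}\Gamma^2\big(k\Gamma^2+\log(1/\delta)\big),$$

with $C$ large enough that Theorem 1 applies with $\rho=9\kappa^3$.

For general losses we also take sampled steps on the tilted objectives $G_z(w)=G(w)-\langle z,w\rangle$, absorbing the tilt into $r$. Let $b=2+\lceil2\log_2\kappa\rceil$. The procedure $\mathrm{Solve}_0(z,v)$ takes $b$ sampled steps on $G_z$ from $v$. For $h\ge1$, the procedure $\mathrm{Solve}_h(z,v)$ is as follows.

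1. Compute the proximal gradient step
$$y_0=\arg\min_w\big\{\langle\nabla F(v)-z,w\rangle+\tfrac\beta2\|w-v\|_2^2+r(w)\big\},$$
and put $g=\nabla F(y_0)-\nabla F(v)-\beta(y_0-v)$.
2. Put $z_i=z+2^{-i}g$ for $0\le i<b$, and $z_b=z$.
3. For $i=1,\dots,b$, take one sampled step on $G_{z_i}$ from $y_{i-1}$ to obtain $y_i'$, and set $y_i=\mathrm{Solve}_{h-1}(z_i,y_i')$.
4. Return $y_b$.

### 4.2 Our global convergence bounds

Let $w_0$ be any point in the domain of $r$, and put $E_0=G(w_0)-G^\star$.

**Bound for the plain iteration.** Let $\alpha$ be such that $D_F(w^\star,w)\le\alpha D_F(w,w^\star)$ whenever $G(w)\le G(w_0)$. This is the reciprocal of a symmetry coefficient in the sense of Bauschke et al. [2017].

**Theorem 3 (Global Linear Convergence).** *Let $\theta\in(0,1)$ and $\varepsilon=\theta/(5+5\alpha)$. Take $N$ sampled steps from $w_0$ with oversampling $q(\varepsilon,\delta/N)$. With probability at least $1-\delta$,*

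$$G(w_t)-G^\star\le\theta^tE_0\qquad\text{for all }t\le N.$$

*Uniform samples of expected size $\tilde O\big((1+\alpha)^2k\Lambda/\theta^2\big)$ suffice.*

*Proof.* See Appendix C.2. ∎

Quadratic losses have $\alpha=1$. If $k=1$ and $|l_j'''|\le l_j''$, as for the logistic and Poisson losses, one may take

$$\alpha=1+\sup\{|X_j^T(w-w^\star)|:\ j\le n,\ G(w)\le G(w_0)\}.$$

**Bound for arbitrary losses.** The next theorem removes $\alpha$. It uses the regularity condition under which Li et al. prove local convergence.

**Assumption 1.** *$\|H(w)-H(w')\|_2\le L\|w-w'\|_2$ for all $w,w'\in\mathcal W$.*

Let $R\ge\max\{2,\,2L^2E_0/\gamma^3\}$. This number measures how far $w_0$ lies outside the region of local convergence.

**Theorem 4 (Global Convergence for All Convex Losses).** *Let Assumption 1 hold, and let $h\ge1$ and $t\ge0$ be integers. Put*

$$\varepsilon=R^{-1/h}/35,\qquad N=(2b)^{h+1}+t .$$

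*Run $\mathrm{Solve}_h(0,w_0)$ and then $t$ sampled steps, all with oversampling $q(\varepsilon,\delta/N)$. This uses at most $N$ full gradients. With probability at least $1-\delta$, the output $w$ satisfies*

$$G(w)-G^\star\le2^{-t}E_0/R .$$

*Uniform samples of expected size $\tilde O(k\Lambda R^{2/h})$ suffice.*

*Proof.* See Appendix C.3. ∎

**Remark 3.** For fixed $h$, the number of full gradients is $t+O(\log^{h+1}(2\kappa))$. With $h=\lceil\sqrt{\log R/\log(2b)}\,\rceil$, the method uses $t+(\kappa R)^{o(1)}$ full gradients and samples of size $\tilde O(k\Lambda)\cdot(\kappa R)^{o(1)}$.

**Corollary 5 (Distributed Data).** *Split the data uniformly at random among $m$ machines. Let $N$ and the oversampling $q$ be as in Theorem 3 or Theorem 4. If $n/m\ge2Nq\Lambda$, then the conclusion of that theorem holds with probability at least $1-2\delta$, using $N$ broadcasts and $N$ aggregations of vectors in $\mathbb R^d$.*

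*Proof.* See Appendix C.4. ∎

### 4.3 Comparison with prior work

The non-quadratic bounds of Li et al. give contraction only when $\|w_t-w^\star\|_2<\sigma_{\min}(H(w_t))/L$. Theorems 3 and 4 have no such restriction.

Known global analyses of Newton steps are polynomial in the distance to the optimum. For logistic-type losses, let $M=\|w^\star\|_2\max_j\|X_j\|_2$. Marteau-Ferey et al. [2019] use $\tilde O(1+M)$ subsampled Newton steps, and Carmon et al. [2020] use $\tilde O(1+M^{2/3})$ linear solves. Under Assumption 1, a polynomial dependence on the initial distance is unavoidable for deterministic methods that see only values, gradients and Hessians [Arjevani et al., 2019]. Step (4) escapes this bound because it uses the sampled losses far from $v$.

In the distributed setting, variance reduction reaches logarithmically many rounds when the local sample is as large as the condition number [Lee et al., 2015]; see also [Jin et al., 2025]. The analysis of nonlinear local models by Hendrikx et al. [2020] relies on uniform Hessian concentration. Theorem 2(c) shows that such concentration is unavailable at sample size $\tilde O(\Lambda)$.

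## 5 Sensitivity Sampling for $\ell_p$ Losses

### 5.1 Algorithm description

Let $X\in\mathbb R^{n\times d}$ have nonzero rows $x_j^T$, and fix $p>2$. The sensitivities and their total are

$$\sigma_j=\sup_{Xw\ne0}\frac{|x_j^Tw|^p}{\|Xw\|_p^p},\qquad\mathfrak S=\sum_j\sigma_j .$$

Sensitivity sampling uses $\pi_j=\min\{1,q\sigma_j\}$, and so keeps at most $q\mathfrak S$ rows in expectation. The goal is

$$\Big|\sum_j\xi_j|x_j^Tw|^p-\|Xw\|_p^p\Big|\le\varepsilon\|Xw\|_p^p\qquad\text{for all }w. \tag{5}$$

### 5.2 Our sample complexity bounds

**Theorem 6 (Sensitivity Sampling).** *Let $\varepsilon\in(0,\frac14]$.*

*(a) If $q\ge C_p\,\varepsilon^{-p}\log^3\frac{n}{\varepsilon\delta}$, where $C_p$ depends only on $p$, then (5) holds with probability at least $1-\delta$.*

*(b) For every $N\ge2^p(4\varepsilon)^{-p}/\varepsilon$, there is a matrix with $N^2+N$ rows, $\mathfrak S=\Theta_p(N)$ and $\max_j\sigma_j\le3^p/N$, for which (5) holds with probability at least $\frac12$ only if $q\ge\frac12(12\varepsilon)^{-p}$.*

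*Proof.* See Appendix D. ∎

### 5.3 Comparison with prior work

The VC argument gives $\tilde O(\mathfrak Sd/\varepsilon^2)$ rows. The best previous bound we know for $p>2$ is $\tilde O(\mathfrak S^{2-2/p}/\varepsilon^2)$ [Woodruff and Yasuda, 2023]. Munteanu and Omlor [2024] obtain a near-linear bound for $p\le2$ by adding $\ell_2$ leverage scores.

Up to logarithms, Theorem 6 improves on Woodruff and Yasuda whenever $\varepsilon>\mathfrak S^{-1/p}$. It also shows that plain sensitivity sampling cannot achieve $\tilde O(\mathfrak S/\varepsilon^2)$ for $p>2$.

## 6 Inexactly Solving the Subproblems

Problem (4) involves only the sampled data, and it need not be solved precisely.

**Corollary 7.** *Theorems 3 and 4 and Corollary 5 hold unchanged if each sampled step returns any point $w^+$ with*

$$Q(w^+)-\min Q\le\varepsilon\,\big(Q(v)-\min Q\big). \tag{6}$$

*Proof.* The proofs in Appendix C assume only (6). ∎

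## 7 Conclusion

Ridge leverage scores control the whole of a convex objective built from low-dimensional losses, up to logarithmic factors. This extends the effective-dimension theory of subsampled Newton methods from local to global convergence. It also settles the sample complexity of $\ell_p$ sensitivity sampling for $p>2$ and large total sensitivity.

For arbitrary losses, the overhead in Theorem 4 is subpolynomial rather than polylogarithmic. We do not know whether the plain iteration converges at a constant rate with $\tilde O(k\Lambda)$ samples when $\alpha$ is large.

## Appendix A. Random Sampling for Function Approximation

Both sampling theorems follow from one lemma. Its only probabilistic input is Bernstein's inequality. If $Z_j$ are independent and centered, with $|Z_j|\le U$ and total variance at most $V$, then $|\sum_jZ_j|\le\sqrt{2Vt}+Ut$ with probability at least $1-2e^{-t}$.

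**Lemma 8 (Sampling with a Convex Potential).** *Let $\varepsilon>0$ be smaller than a suitable absolute constant. Put $\eta=\varepsilon/\sqrt n$ and $J=\lceil\log_2(1/\eta)\rceil$. Let $K\subset\mathbb R^d$ be compact and convex. Let $\tau_j\in(0,1]$ and $g_j:K\to[0,\tau_j]$ satisfy $\sum_jg_j\le1$, and write $a_j=\sqrt{g_j/\tau_j}$. Assume the following.*

- ***(P)*** *There is a differentiable convex $\Psi$ with $0\le\Psi\le A$ on $K$, where $A\ge1$, such that for all $j$ and all $x,y\in K$,*
$$|a_j(y)-a_j(x)|\le\sqrt{D_\Psi(y,x)}+\varepsilon a_j(y)+\eta .$$
- ***(C)*** *For each $j$, the set $K$ is a union of at most $M$ closed convex cells, on each of which $a_j$ varies by at most $\eta$.*

*Put $B=2A\log(nM+1)+\log(2J/\delta)$. If $\pi_j\ge\min\{1,q\tau_j\}$ with $q\ge J^2B/\varepsilon^2$, then with probability at least $1-\delta$,*

$$\sup_{w\in K}\Big|\sum_j(\xi_j-1)g_j(w)\Big|\le C\varepsilon .$$

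*Proof.* Put $\lambda_i=2^{-i}$, so that $\lambda_J\le\eta\le2\lambda_J$.

*Step 1: short descriptions.* Fix $w\in K$ and $1\le i\le J$. Start with $K'=K$, and let $x$ minimize $\Psi$ on $K'$, with ties broken by a rule that depends only on $K'$. Suppose some $j$ satisfies

$$|a_j(x)-a_j(w)|>\varepsilon a_j(w)+7\lambda_i .$$

Then intersect $K'$ with a cell for $j$ that contains $w$, and repeat. The set $K'$ stays compact and convex, and it always contains $w$.

Let $y$ be the minimizer after one such intersection. It lies in the chosen cell, so $|a_j(y)-a_j(w)|\le\eta$. By (P),

$$\sqrt{D_\Psi(y,x)}\ge7\lambda_i-3\eta\ge\lambda_i .$$

The point $x$ minimizes $\Psi$ on a convex set containing $y$, so $\langle\nabla\Psi(x),y-x\rangle\ge0$. Hence $\Psi(y)-\Psi(x)\ge\lambda_i^2$, and the process stops after at most $A4^i$ intersections.

Call the final minimizer $v_i$. It is determined by the list of cells used. As $w$ varies, $v_i$ therefore takes at most $(nM+1)^{A4^i}$ values.

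Write $a_j=a_j(w)$, $a_j^i=a_j(v_i)$ and $a_j^0=0$. For $0\le i\le J$ and all $j$,

$$|a_j^i-a_j|\le\varepsilon a_j+7\lambda_i,\qquad\text{and hence}\qquad a_j\le2a_j^i+14\lambda_i. \tag{7}$$

*Step 2: stopping each coordinate.* Let $i_j$ be the first $i\le J$ with $\varepsilon a_j^i\ge\lambda_i$, or $J$ if there is none. Put $\hat a_j=a_j^{i_j}$ and $\hat g_j=\tau_j\hat a_j^2$.

Since $\lambda_{i_j}\le\max\{\varepsilon\hat a_j,\eta\}$, (7) gives $|\hat a_j-a_j|\le16\varepsilon\hat a_j+14\eta$. Using $2\eta\hat a_j\le\varepsilon\hat a_j^2+\eta^2/\varepsilon$, we obtain

$$|g_j(w)-\hat g_j|\le C\varepsilon\,(\hat g_j+\tau_j/n). \tag{8}$$

Summing over $j$ shows that $\sum_j\hat g_j\le2$ when $\varepsilon$ is small.

*Step 3: increments.* We have $\hat g_j=\sum_{i=1}^Jy_j^i$, where

$$y_j^i=\tau_j\big((a_j^i)^2-(a_j^{i-1})^2\big)\,\mathbf 1[i\le i_j].$$

The vector $y^i$ is determined by $v_1,\dots,v_i$. It therefore takes at most $\exp(2A4^i\log(nM+1))$ values.

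Suppose $i\le i_j$. Then $\varepsilon a_j^{i-1}<\lambda_{i-1}$. By (7), this gives $\varepsilon a_j\le3\lambda_{i-1}$ and then $|a_j^i-a_j^{i-1}|\le33\lambda_i$. Consequently,

$$|y_j^i|\le\frac{C\tau_j\lambda_i^2}{\varepsilon},\qquad\sum_j\frac{(y_j^i)^2}{\tau_j}\le C\lambda_i^2\sum_j\tau_j\big((a_j^i)^2+(a_j^{i-1})^2\big)\le C\lambda_i^2 .$$

Indices with $\pi_j=1$ contribute nothing to $\sum_j(\xi_j-1)y_j^i$. For the others, both $|\xi_j-1|$ and the variance of $\xi_j$ are at most $1/(q\tau_j)$.

Apply Bernstein's inequality with $t=4^iB$, and take a union bound over all values of $y^i$ and all $i$. With probability at least $1-\delta$, simultaneously for all $w$,

$$\Big|\sum_j(\xi_j-1)\hat g_j\Big|\le CJ\Big(\sqrt{\frac Bq}+\frac B{q\varepsilon}\Big)\le C\varepsilon .$$

*Step 4: the remainder.* On this event, $\sum_j(\xi_j+1)\hat g_j\le C$. Also $\xi_j\tau_j\le\max\{\tau_j,1/q\}\le1$. By (8),

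$$\sum_j(\xi_j+1)\,|g_j(w)-\hat g_j|\le C\varepsilon .$$

Adding the last two displays proves the lemma. ∎

## Appendix B. Approximation of the Objective

### B.1 A potential built from leverage scores

Fix $v\in\mathcal W$ and one level $\Delta>0$. Write $w=v+\sqrt{\Delta/\gamma}\;x$, and define

$$\Phi(x)=\frac{D_F(w,v)}{\Delta},\qquad g_j(x)=\frac{D_{f_j}(w,v)}{n\Delta},\qquad K=\{x:\ w\in\mathcal W,\ \Phi(x)\le1\}.$$

The set $K$ is compact and convex, contains $0$, and lies in the ball of radius $\sqrt2$. The functions $\Phi$ and $g_j$ vanish at $0$ together with their gradients. On $K$,

$$0\preceq\nabla^2g_j\preceq\tau_j\nabla^2\Phi\preceq\tau_j\kappa I. \tag{9}$$

By (2), we have $0\le g_j\le\tau_j$ and $\sum_jg_j\le\Phi\le1$ on $K$.

The function $\Phi$ itself cannot serve as the potential. A loss may change substantially across a region where $\Phi$ is almost affine. However, the loss acquired its slope somewhere between $0$ and that region, and (9) forces $\Phi$ to curve there. We collect this curvature by averaging over dilations.

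Given $\eta\in(0,1)$, put $\zeta=\eta^2/(144\kappa)$. For a function $\phi$, define

$$\bar\phi(x)=\int_\zeta^{1-\zeta}\frac{\phi(\lambda x)}{\lambda^2(1-\lambda)}\,d\lambda,\qquad\text{so that}\qquad\nabla^2\bar\phi(x)=\int_\zeta^{1-\zeta}\frac{\nabla^2\phi(\lambda x)}{1-\lambda}\,d\lambda .$$

**Lemma 9 (Dilation Potential).** *The convex function $\Psi=5(\Phi+\bar\Phi)$ satisfies $0\le\Psi\le5+10\log(1/\zeta)$ on $K$. For all $j$ and all $x,y\in K$,*

$$\big|\sqrt{g_j(y)}-\sqrt{g_j(x)}\big|\le\sqrt{\tau_jD_\Psi(y,x)}+\eta\sqrt{\tau_j}.$$

*Proof.* Convexity gives $\Phi(\lambda x)\le\lambda$ on $K$. Hence $\bar\Phi\le\int_\zeta^{1-\zeta}\frac{d\lambda}{\lambda(1-\lambda)}\le2\log(1/\zeta)$, which proves the first claim.

We now drop the index $j$ and put $e=y-x$, so that $\|e\|_2\le2\sqrt2$.

*A gradient bound.* For $u\in K$,

$$\langle\nabla g(u),e\rangle=\int_0^1e^T\nabla^2g(\lambda u)\,u\,d\lambda,\qquad g(u)=\int_0^1(1-\lambda)\,u^T\nabla^2g(\lambda u)\,u\,d\lambda .$$

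By (9), the two end intervals of length $\zeta$ contribute at most $8\zeta\tau\kappa$ to the first integral. On $[\zeta,1-\zeta]$, apply the Cauchy–Schwarz inequality with weights $1-\lambda$ and $1/(1-\lambda)$. This gives

$$|\langle\nabla g(u),e\rangle|\le\sqrt{g(u)\;e^T\nabla^2\bar g(u)\,e}+8\zeta\tau\kappa. \tag{10}$$

*The first half of the segment.* Let $\varphi(t)=g(x+te)$, $\psi(t)=\bar g(x+te)$ and $\sigma=\sqrt{\zeta\tau\kappa}$. By (10),

$$\Big|\frac d{dt}\sqrt{\varphi(t)+\sigma^2}\Big|\le\frac12\sqrt{\psi''(t)}+4\sigma .$$

Write $b_t=\sqrt{\varphi(t)}$. By (2), $\int_0^{1/2}\psi''\le2D_{\bar g}(y,x)$. Integrate the last display over $[0,\frac12]$ and apply Cauchy–Schwarz. Since $0\le\sqrt{\varphi+\sigma^2}-\sqrt\varphi\le\sigma$, we obtain

$$|b_{1/2}-b_0|\le\tfrac12\sqrt{D_{\bar g}(y,x)}+3\sigma .$$

*The whole segment.* We may assume $b_0+b_1>0$. Put

$$T=\varphi(0)+\varphi(1)-2\varphi(\tfrac12)=\int_0^1\min\{t,1-t\}\,\varphi''(t)\,dt .$$

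Then $0\le T\le\min\{D_g(y,x),(b_0+b_1)^2\}$. Convexity also gives $b_{1/2}\le\max\{b_0,b_1\}$. Dividing the identity $b_1^2-b_0^2=2(b_{1/2}^2-b_0^2)+T$ by $b_0+b_1$ yields

$$|b_1-b_0|\le4|b_{1/2}-b_0|+\sqrt T\le2\sqrt{D_{\bar g}(y,x)}+\sqrt{D_g(y,x)}+12\sigma .$$

By (9), $D_g\le\tau D_\Phi$ and $D_{\bar g}\le\tau D_{\bar\Phi}$ on $K$. The first two terms therefore sum to at most $\sqrt{\tau D_\Psi(y,x)}$. Finally, $12\sigma=\eta\sqrt\tau$. ∎

### B.2 Proof of Theorem 1

We apply Lemma 8 with accuracy $\varepsilon/C$ to the objects of Appendix B.1. Lemma 9 gives (P) with $A=O(\Gamma)$.

For (C), let $P_j$ be the orthogonal projection onto the column space of $X_j$. The gradient of $g_j$ lies in that space, and its norm on $K$ is at most $\sqrt2\,\tau_j\kappa$. Hence

$$|g_j(y)-g_j(x)|\le\sqrt2\,\tau_j\kappa\,\|P_j(y-x)\|_2\qquad\text{for }x,y\in K.$$

Cover $P_jK$ by $M\le(1+8\kappa/\eta^2)^k$ closed balls of radius $\eta^2/(2\sqrt2\,\kappa)$. Their preimages in $K$ are closed convex cells. On each cell $g_j$ varies by at most $\eta^2\tau_j$, so $a_j$ varies by at most $\eta$.

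Thus $J=O(\Gamma)$ and $\log(nM+1)=O(k\Gamma)$. Moreover, $D_{\tilde F}(w,v)-D_F(w,v)=\Delta\sum_j(\xi_j-1)g_j(x)$. Lemma 8 bounds this error by $\varepsilon\Delta/2$ on $\{w\in\mathcal W:D_F(w,v)\le\Delta\}$.

Apply this bound at the levels $2^i\Delta$ for $0\le i\le\lceil\log_2\rho\rceil$, each with failure probability $\delta/\log_2(4\rho)$. For a given $w$, the smallest of these levels that is at least $D_F(w,v)$ is at most $2\max\{D_F(w,v),\Delta\}$. This gives (3). ∎

### B.3 Proof of Theorem 2

**(a)** By continuity, there are an interior point $v$ of $\mathcal W$ and a vector $e$ with

$$\tfrac1ne^T\nabla^2f_j(v)\,e>2\pi_j\,e^TH(v)\,e .$$

For $w=v+te$ with $t>0$ small, (2) gives $D_{f_j}(w,v)/(n\pi_j)>2D_F(w,v)$. All other terms of $D_{\tilde F}(w,v)$ are nonnegative.

**(b)** We adapt a construction of Feldman [2016]. Let $d=k$, let $\mathcal W$ be the unit ball, and put $\gamma=1/\Lambda_0$. For some even $m$ with $ck\le m\le k$, there are $2^m$ unit vectors with pairwise inner products at most $\frac12$. Normalized random sign vectors have this property.

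Let $n$ be the smallest multiple of $m\Lambda_0$ that is at least $2k\Lambda_0/\varepsilon^2$. Choose $m$ disjoint blocks of indices, each of size $2n/(m\Lambda_0)$. To each union $I$ of $m/2$ blocks, assign a distinct one of the unit vectors, $u_I$. Define

$$f_j(w)=\sum_{I\ni j}10^3\,(u_I^Tw-0.9)_+^3 .$$

Each $I$ has $n/\Lambda_0$ elements, so $\nabla^2f_j\preceq\Lambda_0H$ and $\Lambda\le\Lambda_0$. For distinct $I,I'$ we have $\|u_I+u_{I'}\|_2\le\sqrt3<1.8$. At most one term is therefore active at any point of $\mathcal W$, and $\kappa\le601$.

Take $v=0$ and $\Delta=3/(2\Lambda_0)$. If $S$ is the sample, then

$$D_F(u_I,0)=\Delta,\qquad D_{\tilde F}(u_I,0)=\frac{|S\cap I|}{s}+\frac1{2\Lambda_0}.$$

The block counts are independent binomials with mean $\nu=2s/(m\Lambda_0)$ and success probability at most $\frac12$.

Suppose $\nu<\frac14$. By Markov's inequality, with probability at least $\frac12$, at least half of the blocks are missed. Then some $I$ has relative error $\frac23$.

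Suppose $\nu\ge\frac14$, and pair up the blocks. The difference of the counts within a pair has variance between $\nu$ and $2\nu$, and fourth moment $O(\nu^2)$. By Hölder's inequality, its expected absolute value is at least $c\sqrt\nu$.

Let $Y$ be the sum of these absolute differences. For large $k$, Chebyshev's inequality gives $Y\ge cm\sqrt\nu$ with probability at least $\frac12$. Let $I$ take the fuller block of each pair, and let $I'$ take the other. If (3) holds at both $u_I$ and $u_{I'}$, then $Y\le2\varepsilon\Delta s=\frac32\varepsilon m\nu$. This forces $\nu\ge c/\varepsilon^2$, which is impossible when the constant in the bound on $s$ is small enough.

**(c)** Put $N=n/2$, $\gamma=1/n$ and $\mathcal W=\mathbb R^{N+1}$, with standard basis $e_0,\dots,e_N$. The data are $\pm x_i$ for $1\le i\le N$, where $x_i=e_0+\sqrt\gamma\,e_i$. The common loss has $l''(t)=2/(1+e^{-t})$.

Since $l''(t)+l''(-t)=2$, the Hessian is the constant matrix $H=\frac1N\sum_ix_ix_i^T+\gamma I$, and $\kappa\le n+2$. For any vector $y$, averaging the inequality $y_0^2\le2(x_i^Ty)^2+2\gamma y_i^2$ over $i$ gives $y_0^2\le2y^THy$. Hence $(x_i^Ty)^2\le6y^THy$, and $\Lambda\le12$.

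If exactly one of $\pm x_i$ is sampled, send the $i$-th coordinate of $w$ to infinity in the direction that makes the sampled curvature vanish. Keep all other coordinates at zero. Then $e_0^T\nabla^2\tilde F(w)e_0$ tends to $2Z/s+\gamma$, where $Z$ counts the pairs with both members sampled.

The mean of $2Z/s$ is $s/n$. With probability at least $\frac12$, the limit is therefore at most $3s/n$. Since $e_0^THe_0>1$, the claim follows. ∎

## Appendix C. Convergence of the Newton-Type Method

### C.1 Analysis of one step

Optimality gives $-\nabla F(w^\star)\in\partial r(w^\star)$, and therefore

$$G(w)-G^\star\ge D_F(w,w^\star)\ge\frac\gamma2\|w-w^\star\|_2^2. \tag{11}$$

We also use the three-point identity

$$D_F(x,z)=D_F(x,y)+D_F(y,z)+\langle\nabla F(y)-\nabla F(z),\,x-y\rangle. \tag{12}$$

Inequality (11) and the next lemma apply to every $G_z$, because a tilt changes only $r$.

**Lemma 10 (Sampled Step).** *Fix $v$ and put $E=G(v)-G^\star$. Take a sampled step with $\varepsilon\le\frac13$ and oversampling $q(\varepsilon,\delta)$. With probability at least $1-\delta$, every $w^+$ satisfying (6) has*

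$$G(w^+)-G^\star\le5\varepsilon\,\big(E+D_F(w^\star,v)\big).$$

*Proof.* We have

$$Q(w)=G(w)-D_F(w,v)+\frac{D_{\tilde F}(w,v)}{1-\varepsilon}.$$

Put $\varrho=\sqrt{2E/\gamma}$, so that $\|v-w^\star\|_2\le\varrho$. By (11), (12) and the strong convexity of $\tilde F$,

$$Q(w)-G^\star\ge-\beta\varrho\,\|w-v\|_2+\frac\gamma2\|w-v\|_2^2 .$$

Since $Q(v)-G^\star=\gamma\varrho^2/2$, every $w$ with $Q(w)\le Q(v)$ satisfies $\|w-v\|_2\le3\kappa\varrho$. This settles the case $E=0$.

For $E>0$, it shows that $w^+$ and the exact minimizer $\hat w$ of $Q$ both lie in $\{w\in\mathcal W:D_F(w,v)\le9\kappa^3E\}$. So does $w^\star$. Theorem 1 with $\Delta=E$ gives, throughout this set,

$$G(w)-\tfrac32\varepsilon E\le Q(w)\le G(w)+3\varepsilon D_F(w,v)+\tfrac32\varepsilon E .$$

The left inequality at $\hat w$ gives $Q(v)-Q(\hat w)\le\frac32E$. By (6),

$$Q(w^+)\le Q(\hat w)+\tfrac32\varepsilon E\le Q(w^\star)+\tfrac32\varepsilon E .$$

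Now use the left inequality at $w^+$ and the right inequality at $w^\star$. This yields $G(w^+)-G^\star\le3\varepsilon D_F(w^\star,v)+\frac92\varepsilon E$. ∎

Each sample is drawn after the starting point and the tilt of its step are fixed. By conditioning on the past and taking a union bound, the conclusion of Lemma 10 holds at all of the at most $N$ steps with probability at least $1-\delta$. We work on this event below.

### C.2 Proof of Theorem 3

If $G(w_t)\le G(w_0)$, then (11) gives $D_F(w^\star,w_t)\le\alpha(G(w_t)-G^\star)$. By Lemma 10, the next step multiplies the gap by at most $5\varepsilon(1+\alpha)=\theta$. The theorem follows by induction. ∎

We also verify the value of $\alpha$ stated after the theorem. Let $\chi(t)$ be the value of $l_j''$ at the point $w^\star+t(w-w^\star)$, and put $M=|X_j^T(w-w^\star)|$. Then $|\chi'|\le M\chi$, and integration by parts gives

$$\int_0^1t\chi-\int_0^1(1-t)\chi=\int_0^1t(1-t)\chi'\le M\int_0^1(1-t)\chi .$$

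By (2), $D_{f_j}(w^\star,w)\le(1+M)D_{f_j}(w,w^\star)$. The divergence of the ridge term is symmetric.

### C.3 Proof of Theorem 4

Write $E_z(w)=G_z(w)-\min G_z$. Put $\Delta_0=E_0/R$ and $\Delta_a=\Delta_0/(35\varepsilon)^a$, so that $\Delta_h=E_0$. We prove the following claim by induction on $a$.

> *If $E_z(v)\le\Delta_a$, then the output $y$ of $\mathrm{Solve}_a(z,v)$ satisfies $E_z(y)\le\Delta_0/\kappa^2$.*

**Base case.** Let $u$ minimize $G_z$. If $E_z(v)\le\Delta_0$, then (11) and the choice of $R$ give $L\|v-u\|_2\le\gamma$. Any two points $x,x'$ on the segment from $u$ to $v$ thus satisfy $H(x)\preceq H(x')+\gamma I\preceq2H(x')$.

By (2) and (11), $D_F(u,v)\le2E_z(v)$. Lemma 10 shows that each sampled step multiplies the gap by at most $15\varepsilon\le\frac12$. The claim follows because $2^{-b}\le\kappa^{-2}$.

**The exact path.** Let $a\ge1$. Write $\Delta=\Delta_a$ and $\varrho=\sqrt{2\Delta/\gamma}$. The proximal gradient step satisfies

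$$g\in\partial G_z(y_0),\qquad\|g\|_2\le\beta\|y_0-v\|_2,\qquad G_z(y_0)\le G_z(v)-\frac\beta2\|y_0-v\|_2^2 .$$

Hence $E_z(y_0)\le\Delta$ and $\|g\|_2\le\sqrt{2\beta\Delta}\le\beta\varrho$.

Let $u_i$ minimize $G_{z_i}$. Then $u_0=y_0$. Define

$$T_i=E_{z_{i+1}}(u_i)+E_{z_i}(u_{i+1})=\langle z_i-z_{i+1},\,u_i-u_{i+1}\rangle\ge0 .$$

For $i<b-1$, we have $z_i-z_{i+1}=z_{i+1}-z\in\partial G_z(u_{i+1})$. Therefore $T_i\le G_z(u_i)-G_z(u_{i+1})$. These nonnegative differences sum to at most $\Delta$, so each such $T_i$ is at most $\Delta$.

For the last index, strong convexity gives

$$T_{b-1}\le\|z_{b-1}-z\|_2^2/\gamma\le2\kappa4^{1-b}\Delta\le\Delta .$$

By (11), for every $i<b$,

$$E_{z_{i+1}}(u_i)+D_F(u_{i+1},u_i)\le\Delta,\qquad\|u_{i+1}-u_i\|_2\le\varrho. \tag{13}$$

**The computed path.** Suppose $E_{z_i}(y_i)\le\Delta_0/\kappa^2$, which holds for $i=0$. Then $\|y_i-u_i\|_2\le\varrho/\kappa$. Since $\beta\varrho^2/\kappa=2\Delta$,

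$$E_{z_{i+1}}(y_i)=E_{z_{i+1}}(u_i)+E_{z_i}(y_i)+\langle z_i-z_{i+1},\,y_i-u_i\rangle\le E_{z_{i+1}}(u_i)+3\Delta .$$

Similarly, (12) gives

$$D_F(u_{i+1},y_i)\le D_F(u_{i+1},u_i)+\frac{\beta\varrho^2}{2\kappa^2}+\frac{\beta\varrho^2}{\kappa}\le D_F(u_{i+1},u_i)+3\Delta .$$

By (13), the two left-hand sides sum to at most $7\Delta$. Lemma 10 then gives

$$E_{z_{i+1}}(y'_{i+1})\le35\varepsilon\Delta=\Delta_{a-1}.$$

The induction hypothesis yields $E_{z_{i+1}}(y_{i+1})\le\Delta_0/\kappa^2$. Since $z_b=z$, this proves the claim.

**Accuracy and cost.** After $\mathrm{Solve}_h(0,w_0)$, the gap is at most $\Delta_0=E_0/R$. As in the base case, each further sampled step halves it.

The number $N_a$ of full gradients used by $\mathrm{Solve}_a$ satisfies $N_0=b$ and $N_a\le2+b(1+N_{a-1})$. Hence $N_h\le(2b)^{h+1}$. ∎

### C.4 Proof of Corollary 5

Each full gradient costs one broadcast and one aggregation. It remains to show that the first machine can supply all the samples.

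Let $\omega$ be a uniformly random ordering of the data whose first $n/m$ entries are on that machine. Independently, draw label sets $T_1,\dots,T_N\subseteq\{1,\dots,n\}$, including each label in each set with probability $q\Lambda/n$. Choose a permutation $\iota$, depending only on these sets, that maps their union to an initial segment.

Then $\omega\circ\iota$ is a uniform permutation independent of the label sets. The sets $\omega(\iota(T_t))$ are therefore independent uniform samples with oversampling $q$.

By the Chernoff bound, their union has more than $2Nq\Lambda$ elements with probability at most $e^{-Nq\Lambda/3}\le\delta$. Otherwise, all of them lie on the first machine. ∎

## Appendix D. Sensitivity Sampling

### D.1 Proof of Theorem 6(a)

Let $K$ be the set of $w$ in the row space of $X$ with $\|Xw\|_p\le1$. We apply Lemma 8 with $g_j(w)=|x_j^Tw|^p$ and $\tau_j=\sigma_j$. Two scalar inequalities are needed. Let $a,b\in\mathbb R$ and put $h=|b-a|$.

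First, $|a+t(b-a)|\ge h/8$ on a subset of $[0,\frac12]$ of measure at least $\frac14$. By (2), $D_{|\cdot|^p}(b,a)\ge8^{1-p}h^p$. For $\Phi(w)=\|Xw\|_p^p$, it follows that

$$D_\Phi(w',w)\ge8^{1-p}\|X(w'-w)\|_p^p\ge8^{1-p}\,\frac{|x_j^T(w'-w)|^p}{\sigma_j}.$$

Second,

$$\big||b|^{p/2}-|a|^{p/2}\big|\le\frac p2\,(|b|+h)^{p/2-1}h\le\varepsilon|b|^{p/2}+C_p\,\varepsilon^{1-p/2}h^{p/2}.$$

For the last inequality, let $c_p$ be a small constant depending on $p$. The first term suffices if $h\le c_p\varepsilon|b|$, and the second term suffices otherwise.

Together these inequalities give (P) with $\Psi=A\Phi$ and $A=O_p(\varepsilon^{2-p})$.

For (C), the quantity $\operatorname{sign}(x_j^Tw)\,a_j(w)$ lies in $[-1,1]$ and is an increasing function of $x_j^Tw$. Thus $M=\lceil2/\eta\rceil$ slabs serve as cells.

Lemma 8 with accuracy $\varepsilon/C$ now gives error at most $\varepsilon$ on $K$. Homogeneity gives (5). ∎

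### D.2 Proof of Theorem 6(b)

Work in $\mathbb R^{N+1}$ with basis $e_0,\dots,e_N$. For each $1\le i\le N$, take one *main* row $e_0+e_i$ and $N$ copies of the row $e_i$. Then

$$\|Xw\|_p^p=\sum_{i=1}^N|w_0+w_i|^p+N\sum_{i=1}^N|w_i|^p .$$

Each copy has sensitivity between $1/(N+1)$ and $1/N$. By the triangle inequality, $N^{1/p}|w_0|\le2\|Xw\|_p$. Also $N^{1/p}|w_i|\le\|Xw\|_p$ for $i\ge1$. Each main row therefore has sensitivity at most $3^p/N$, and $\mathfrak S=\Theta_p(N)$.

Let $S$ index the sampled main rows, and put $t=4\varepsilon$. Suppose that (5) holds and $|S|\le t^{-p}$. The choice of $N$ gives $2^p|S|\le\varepsilon N$. Applying (5) at $e_0$ shows that the sampled main rows have total weight at least $3N/4$.

Consider the points $w^\pm=e_0\pm t\sum_{i\in S}e_i$. The copies contribute equally at these two points. The two sampled values therefore differ by at least

$$\big((1+t)^p-(1-t)^p\big)\cdot\frac{3N}4\ge3tN=12\varepsilon N .$$

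The two true values are each at most $3N$, and they differ by at most $\varepsilon N$. By (5), the sampled values differ by at most $7\varepsilon N$, a contradiction.

Hence (5) implies $|S|>(4\varepsilon)^{-p}$. Since $\mathbb E|S|\le3^pq$, Markov's inequality shows that success probability $\frac12$ requires $q\ge\frac12(12\varepsilon)^{-p}$. ∎
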